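# ON THE NUMBER OF ITERATIONS OF CUTTING-PLANE ALGORITHMS THAT RETAIN A BOUNDED NUMBER OF CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any $K$ and $\varepsilon>0$ we construct systems of polynomially many inequalities in $n$ Boolean variables whose infeasibility is proved by polynomially many cuts. On these systems every algorithm that retains at most $n^K$ cuts, and derives each new cut from at most $n^K$ valid inequalities, makes at least $2^{(1-\varepsilon)n}$ iterations. The number of constraints exceeds $n^K$. We determine how the exponent depends on the number of retained cuts. The lower bound extends to arbitrary refutation schemes with bounded memory, and an analogous sharp result holds for random systems of sufficiently long clauses.

The cutting-plane method of Gomory ⁽¹⁾ was adapted to Boolean variables by Finkelshtein ⁽²⁾. His $B$-algorithm makes at most $2^n$ iterations, and he singled out problems on which it does much better than complete enumeration. In this scheme a cut is discarded when its slack becomes basic, so at most $n+1$ cuts are present at a time. It is natural to ask whether a better rule for constructing cuts would lower the base 2.

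Lower bounds close to $2^n$ are known for systems with exponentially many constraints or with continuous variables ⁽³,⁴⁾. For pure Boolean systems of polynomial size, the bounds in ⁽⁵,⁶⁾ allow unlimited memory but are far below $2^n$. Bounds $2^{(1-\varepsilon)n}$ are known for tree-like and regular resolution ⁽⁷,⁸⁾. The trade-offs between length and memory for cutting planes in ⁽⁹⁻¹¹⁾ require fewer than $n$ retained inequalities, while those in ⁽¹²,¹³⁾ allow more memory but concern resolution. Closest to our work is ⁽¹⁴⁾, where counting gives superpolynomial bounds for tree-like proofs with arbitrary lines of bounded description length.

This note shows that no rule lowers the base on all systems of polynomial size, even on those that become easy when more cuts are retained (Theorem 1). The lower bound depends only on the amount of memory (Theorem 2), and its exponent is attained by clause cuts, the type used in ⁽²⁾ (Theorems 3 and 4). Theorem 5 treats random systems. In all our lower bounds the memory is smaller than the number of original constraints. No claim is made about algorithms that retain all their cuts.

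Several ideas are borrowed. Bisection of a proof with bounded memory is used in ⁽⁹⁾. Our systems encode the iteration principle ⁽¹⁵⁾. The proof of Theorem 2 is a simulation argument in the manner of ⁽¹⁶,¹⁷⁾ (for an asymmetric version see ⁽¹⁸⁾), in which one party holds the system of inequalities itself. Lemma 3 follows the sampling argument of ⁽¹⁹,²⁰⁾.

Consider the system

$$\sum_{j=1}^n a_{ij}x_j\ge a_{i0},\qquad i=1,\dots,m; \tag{1}$$

$$0\le x_j\le 1,\qquad j=1,\dots,n. \tag{2}$$

The task is to prove that it has no Boolean solution. This is the infeasible case of the canonical problem $E_t$ of ⁽²⁾. All logarithms are binary. An *algorithm with stock $s$* proceeds as follows.

**The 0-th iteration.** The polytope $P_0$ is given by (1), (2), and there are no cuts.

**The $\tau$-th iteration ($\tau\ge1$).** Choose at most $s$ inequalities valid on $P_{\tau-1}$. Add any cuts that hold at all Boolean points satisfying these inequalities and the retained cuts. Then discard cuts so that at most $s$ remain. Together with (1), (2), they define $P_\tau$.

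The algorithm stops when its polytope is empty. The number of iterations includes the 0-th. The choices may depend in any way on the whole system and on the past. Chvátal–Gomory cuts require one valid inequality. By Farkas' lemma, split cuts require two. Cuts from any relaxation with at most $s$ rows are allowed.

For an assignment $\rho$ of values to some of the variables, denote by $[\rho]$ the *clause*

$$\sum_{j:\rho_j=0}x_j+\sum_{j:\rho_j=1}(1-x_j)\ge1. \tag{3}$$

If the face of the cube defined by $\rho$ misses the current polytope, the left side of (3) has a positive minimum on that polytope. Then $[\rho]$ is a Chvátal–Gomory cut, which we call a *clause cut*. The cuts of the $B$-algorithm are of this kind, so that algorithm has stock $n+1$.

**Theorem 1.** *For every natural $K$ and every $\varepsilon>0$ there is a constant $C$ such that, for infinitely many $n$, some system (1), (2) consisting of at most $n^C$ clauses has the following properties:*

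*a) its infeasibility is proved by at most $n^C$ clause cuts;*

*b) every algorithm with stock $n^K$ makes at least $2^{(1-\varepsilon)n}$ iterations on it.*

We prove the lower bound in a setting where linearity plays no role.

**The general scheme of refutation.** A *catalogue of capacity $Q$* is a family of at most $2^Q$ subsets of $\{0,1\}^n$, fixed independently of the system. A *refutation of length $T$* over the catalogue is a sequence

$$S_0=\{0,1\}^n,\quad S_1,\ \dots,\ S_T=\varnothing \tag{4}$$

of its members, together with lists $L_1,\dots,L_T$ of at most $Q$ constraints (1) each. Every point of $S_{\tau-1}\setminus S_\tau$ must violate a constraint in $L_\tau$. Thus $S_\tau$ is the set of points that the contents of memory do not yet exclude. If $Q\ge m$, one step suffices.

**Lemma 1.** *For $n\ge5$ there is a catalogue of capacity $sn^2$ such that every run of an algorithm with stock $s$ and $I$ iterations gives a refutation of length $I$ over it.*

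**Proof.** By ⁽²¹⁾, the number of subsets of the Boolean cube defined by one linear inequality is at most

$$2\sum_{i=0}^n\binom{2^n-1}{i}\le 2^{n^2-1}.$$

Take the intersections of $s$ such subsets as the catalogue. Let $S_\tau$ consist of the Boolean points satisfying the cuts retained at iteration $\tau$, and put $S_I=\varnothing$.

By Helly's theorem, an inequality valid on $P_{\tau-1}$ follows from at most $n+1$ of its defining inequalities. A point of $S_{\tau-1}\setminus S_\tau$ satisfies (2) and the old cuts but violates one of the chosen valid inequalities. Hence a list of $s(n+1)$ original constraints suffices. For the last step, $n+1$ inequalities certify that the polytope is empty. ∎

**Remark.** The same capacity suffices for branch-and-cut with arbitrary split disjunctions, provided that an iteration treats one subproblem and the open subproblems contain at most $s$ cuts and branching inequalities in total, counted with repetition. In that case $S_\tau$ is a union of intersections. The grouping of the $s$ inequalities contributes a factor of at most $2^s$ to the count.

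**Construction of the systems.** Let $n=Nb$, where $N\ge2$, and put $M=2^b$. Divide the variables into blocks $x^1,\dots,x^N\in\{0,1\}^b$. A *cell* is a pair $(v,\alpha)$ with $1\le v\le N$ and $\alpha\in\{0,1\}^b$. A *table* $y$ assigns to each cell a number from $\{1,\dots,N\}$. The system $D(y)$ consists of the clauses

$$[x^1=\alpha]\quad\text{if } y(1,\alpha)=1; \tag{5a}$$

$$[x^v=\alpha,\ x^u=\beta]\quad\text{if } y(v,\alpha)=u>v \text{ and } y(u,\beta)\le u. \tag{5b}$$

It has at most $NM^2$ constraints. It has no Boolean solution, since for a solution the sequence $v_1=1$, $v_{i+1}=y(v_i,x^{v_i})$ would increase forever.

**Theorem 2.** *Let $n=Nb\ge5000$, $N\ge2$, and fix a catalogue of capacity $Q\ge n$. For all tables except a fraction of at most $2^{-n}$, every refutation of $D(y)$ over this catalogue has length*

$$T\ge\Theta:=\left(\frac{M}{n^8Q}\right)^{N-1}. \tag{6}$$

The *density* of a set of tables is the fraction of all tables that it contains. We first show that the irregularities of a dense set can be listed economically.

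**Lemma 2.** *Let $\Delta>2$ and $\Lambda=27N^5\Delta$. To every set $A$ of tables of density at least $2^{-\Delta}$ one can assign a family $\mathcal G(A)$ of nonempty sets of cells such that:*

*a) it has at most $\Lambda^j$ members of size $j$;*

*b) if a set $J$ of at most $N$ cells contains no member of $\mathcal G(A)$, then every pattern of values on $J$ has frequency in $A$ between $\frac12N^{-|J|}$ and $\frac32N^{-|J|}$.*

**Proof.** Identify the values with $\mathbb Z_N$. For a character $\chi$ of the group of tables, let $|\chi|$ be the size of its support. The general hypercontractivity theorem (⁽²²⁾, Chapter 10) gives, for a real function $f$ and the uniform probability measure,

$$\sum_\chi r^{2|\chi|}|\hat f(\chi)|^2\le\|f\|_{p/(p-1)}^2\qquad\text{if } p>2,\quad 0\le r\le (p-1)^{-1/2}N^{1/p-1/2}.$$

Let $f$ be the indicator of $A$ divided by its density. Take $p=\Delta$ and $r^2=1/(N\Delta)$. The right side is at most 4, and the trivial character contributes 1 to the left side.

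Let $\mathcal G(A)$ consist of the supports of the nontrivial characters with $|\hat f(\chi)|\ge(3N^2)^{-|\chi|}$. Each such character with $|\chi|=j$ contributes at least $(9N^5\Delta)^{-j}$. This proves a).

In case b), Fourier inversion shows that $N^{|J|}$ times the frequency of a pattern differs from 1 by at most

$$\sum_{j\ge1}\binom Nj N^j(3N^2)^{-j}\le e^{1/3}-1<\tfrac12 .\qquad\blacksquare$$

**Rule for opening blocks.** Initially all blocks are closed. They will be opened one at a time, with at least two always remaining closed. On being opened, block $v$ receives a number $z_v$. If $v$ is the least closed block, $z_v$ is the next closed block. Otherwise $z_v=v$. In any order of opening, the following hold:

(i) if block 1 is open, then $z_1>1$;

(ii) if $z_v=u>v$, then either $u$ is the least closed block, or $u$ is open and $z_u>u$.

Indeed, in (ii) the block $u$ becomes the least closed block when $v$ is opened, and it remains so until it is opened itself.

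**Proof of Theorem 2.** We may assume $M>n^8Q$. Suppose that the set $Y$ of tables having a refutation shorter than $\Theta$ has density at least $2^{-n}$. Put $d=\lceil\log\Theta\rceil\le n$. For each $y\in Y$ fix a refutation $S_\tau(y),L_\tau(y)$, extended by empty sets and lists to length $2^d$. Use Lemma 2 with $\Delta=5nQ$, and put

$$\Gamma=2(d+1)\Lambda\le540n^7Q\le n^8Q/8<M/8. \tag{7}$$

The *cells of a point* $x$ are $(v,x^v)$, $v=1,\dots,N$. Call $x$ *admissible* if no member of $\mathcal G(Y)$ consists of cells of $x$. The fraction of inadmissible points is at most $\sum_{j\ge1}(\Lambda/M)^j<1/2$.

Fix an admissible $x$. Call a set of tables *balanced* if all patterns on the cells of $x$ in the closed blocks occur in it, with frequencies differing by a factor of at most 3. If we open $j$ blocks and prescribe the values on their cells of $x$, a balanced set remains balanced and shrinks by a factor of at most $(3N)^j$.

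We run a process of $d+1$ rounds. It maintains a balanced set $A\subseteq Y$ and times $\tau_0<\tau_1$ such that, for every $y\in A$,

$$x\in S_{\tau_0}(y),\qquad x\notin S_{\tau_1}(y),\qquad y(v,x^v)=z_v\ \text{ for all open } v. \tag{8}$$

Initially $A=Y$, $\tau_0=0$, $\tau_1=2^d$. All ties are resolved by orders fixed independently of $x$.

In each of the first $d$ rounds, partition $A$ according to the set $S_\tau(y)$, where $\tau=(\tau_0+\tau_1)/2$. In the last round, partition it according to the list $L_{\tau_1}(y)$. Let $A'$ be the largest class. There are two cases.

1) Some $G\in\mathcal G(A')$ consists of cells of $x$ in closed blocks. Call the first such $G$ a *hit*. If opening its blocks would leave fewer than two closed, stop the process. Otherwise open them in increasing order. Keep in $A$ (not in $A'$) the tables with $y(v,x^v)=z_v$ for these blocks, and begin the same round again.

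2) There is no such $G$. Then $A'$ is balanced by Lemma 2. Replace $A$ by $A'$ and end the round. In the first $d$ rounds, put $\tau_0=\tau$ if $x$ belongs to the common set $S_\tau$, and $\tau_1=\tau$ otherwise.

There are at most $(3^n+1)^Q\le2^{2nQ}$ possible lists. Hence the density of $A'$ is always at least

$$2^{-n}(3N)^{-N}2^{-dQ}2^{-2nQ}\ge2^{-\Delta},$$

which justifies the use of Lemma 2.

*The process cannot complete all its rounds.* If it did, we would have $\tau_1=\tau_0+1$, and all $y\in A$ would have the same list $L_{\tau_1}$. By (8), $x$ violates a clause in this list, and that clause belongs to $D(y)$ for every $y\in A$.

Suppose it has the form (5a). Then $y(1,x^1)=1$ throughout $A$. This contradicts (i) if block 1 is open, and balance if it is closed.

Suppose it has the form (5b). Then $y(v,x^v)=u>v$ and $y(u,x^u)\le u$ throughout $A$. By balance $v$ is open, so $z_v=u$. By (ii) and (8), $u$ must be the least closed block. Since two blocks are closed, $u<N$. Balance now gives a table in $A$ with $y(u,x^u)=N>u$, a contradiction.

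Thus for every admissible $x$ the process stops in case 1). Its hits lie in disjoint sets of blocks, and their total size $h$ is $N-1$ or $N$.

*Counting the points.* Record the outcomes of the bisections, padded to $d$ bits. For each hit, record its round, its size $j$, and its number among the members of size $j$ of the current family $\mathcal G(A')$. The sizes form a composition of $h$, so there are at most

$$2^d\,2^h(d+1)^h\Lambda^h=2^d\Gamma^h$$

records with total size $h$. From a record one reconstructs successively all the sets $A$, $A'$, the hits and the numbers $z_v$, without knowing $x$. The hits then determine $h$ blocks of $x$. Consequently,

$$\tfrac12M^N\le2^d\left(M\Gamma^{N-1}+\Gamma^N\right)\le2^{d+1}M\Gamma^{N-1}.$$

By (7) this gives $2^d\ge\frac14 8^{N-1}\Theta\ge2\Theta$, contrary to the choice of $d$. ∎

**Theorem 3.** *For every table $y$ and every integer $c$, $1\le c\le b$, the system $D(y)$ is refuted by an algorithm with stock $N2^c+n$ that adds one clause cut at a time and makes*

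$$I\le NM^2\left(M/2^c\right)^{N-2} \tag{9}$$

*iterations.*

**Proof.** Call an assignment *excluded* if it extends some $\rho$ whose clause is present. If both extensions of $\rho$ to one more variable are excluded, the face $\rho$ misses the polytope, so $[\rho]$ is a clause cut. Hence, if all extensions of $\rho$ to $j$ given variables are excluded, a depth-first traversal obtains $[\rho]$ with $2^j-1$ cuts, retaining at most $j$ of them at a time.

Fix an assignment $\pi$ of the first $b-c$ variables of every block. For $v=N-1,\dots,1$, derive $[\pi,x^v=\alpha]$ for all $\alpha$ compatible with $\pi$ such that $y(v,\alpha)=u>v$. To do so, traverse the last $c$ variables of block $u$. Each resulting value $\beta$ is excluded by (5b) if $y(u,\beta)\le u$, and by an earlier cut otherwise.

Now all compatible values of $x^1$ are excluded, by these cuts or by (5a). Derive $[\pi]$ and discard the other cuts made for $\pi$. This takes fewer than $(N-1)4^c$ cuts.

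Treat all $\pi$ in lexicographic order, combining the clauses $[\pi]$ by the same traversal until $0\ge1$ is obtained. The number of iterations is at most $N4^c2^{(b-c)N}$, which is (9). At most $(N-1)2^c+c+(b-c)N+1\le N2^c+n$ cuts are retained. ∎

**Proof of Theorem 1.** Put $C_0=4(K+10)/\varepsilon$ and $b=\lceil C_0\log N\rceil$. For large $N$ we have $n\le N^2$. By Theorem 3 with $c=b$, both the number of constraints and the number of cuts in a) are at most $NM^2\le n^{2C_0+2}$. By Lemma 1 and Theorem 2 with $Q=n^{K+2}$, for almost all tables every algorithm with stock $n^K$ satisfies

$$\log I\ge(N-1)\bigl(b-(K+10)\log n\bigr)\ge(N-1)b(1-\varepsilon/2)\ge(1-\varepsilon)n.\qquad\blacksquare$$

Let $I_s(y)$ be the least number of iterations on $D(y)$ among algorithms with stock $s$.

**Theorem 4.** *Let $n=Nb\ge5000$ and $N\ge2$. For all tables except a fraction of at most $2^{-n/2}$, and simultaneously for all integers $s$ with $3n\le s\le M$,*

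$$\frac{\log I_s(y)}{n}=1-\frac{\log s}{b}+O\!\left(\frac{\log n}{b}+\frac1N\right), \tag{10}$$

*where the implied constant is absolute.*

**Proof.** Apply Lemma 1 and Theorem 2 for each $s$. The exceptional fractions add up to at most $M2^{-n}\le2^{-n/2}$. Apply Theorem 3 with $c=\lfloor\log((s-n)/N)\rfloor$, for which $1\le c\le b$ and $2^c\ge s/(3n)$. We obtain

$$\left(\frac{M}{sn^{10}}\right)^{N-1}\le I_s(y)\le NM^2\left(\frac{3nM}{s}\right)^{N-2}.$$

Taking logarithms gives (10). ∎

**Random systems.** Let $R(n,k)$ consist of $m=n2^k$ independent clauses, each chosen uniformly among the clauses on $k$ variables. For these systems the capacity in the lower bound can be almost as large as $m$.

**Theorem 5.** *Let $0<\varepsilon<\sigma<1-\varepsilon$. There is a constant $C$ such that the following holds for $C\log n\le k\le n$ and $Q=\lfloor2^{\sigma k}\rfloor$, as $n\to\infty$.*

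*a) For any fixed catalogue of capacity $Q$, with probability tending to 1 every refutation of $R(n,k)$ over it has length at least $2^{(1-\sigma-\varepsilon)n}$.*

*b) For some catalogue of capacity $Q$, with probability tending to 1 the system is infeasible and has a refutation of length at most $2^{(1-\sigma+\varepsilon)n}$.*

We use two standard estimates ⁽²³⁾. First, the mean of $k$ numbers sampled without replacement from a population in $[0,\lambda]$ deviates from the population mean by at least $t$ in a given direction with probability at most $\exp(-2kt^2/\lambda^2)$. Second, a sum of independent indicators with expectation at most $H/6$ reaches $H$ with probability at most $2^{-H}$.

Put $\theta=2^{-(\sigma+\varepsilon/2)k}$. Call $X\subseteq\{0,1\}^n$ *large* if $|X|\ge2^{(\sigma+\varepsilon)n-3}$. Call a clause *heavy* for $X$ if at least $\theta|X|$ points of $X$ violate it.

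**Lemma 3.** *There is $\gamma=\gamma(\varepsilon)>0$ such that, for $n\ge24/\varepsilon$ and every large $X$, a random clause on $k$ variables is heavy for $X$ with probability at most $3\cdot2^{-\gamma k}\,2^{-k}/\theta$.*

**Proof.** Choose uniformly a point $x\in X$ and a set $J$ of $k$ coordinates. Let $\eta$ be the probability that the clause $[x_J]$ is heavy. Each heavy clause contributes at least $\theta/\binom nk$ to $\eta$, and there are $2^k\binom nk$ clauses. So it suffices to prove $\eta\le3\cdot2^{-\gamma k}$.

Put $e_i(x)=-\log\Pr(x_i\mid x_1,\dots,x_{i-1})$, so that $\sum_ie_i=\log|X|$. For fixed $J$ and a fixed pattern $a$,

$$\mathbf E\left[\mathbf 1_{x_J=a}\,2^{\sum_{i\in J}e_i}\right]=\sum_{x\in X:\ x_J=a}\ \prod_{i\notin J}\Pr(x_i\mid x_1,\dots,x_{i-1})\le1,$$

as one sees by summing over the coordinates from last to first. At most $1/\theta$ patterns on $J$ give heavy clauses. Hence the probability that $[x_J]$ is heavy and

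$$\sum_{i\in J}e_i\ge(\sigma+5\varepsilon/8)k \tag{11}$$

is at most $2^{-\varepsilon k/8}$.

It remains to bound the probability that (11) fails. Choose $\lambda\ge1$ with $\log(1+2^{-\lambda})\le\varepsilon/16$. Given the preceding coordinates, $2^{(e_i-\lambda)^+}$ has expectation at most $1+2^{-\lambda}$. By Markov's inequality, $\sum_i(e_i-\lambda)^+\le\varepsilon n/8$ except with probability $2^{-\varepsilon n/16}$. When this holds, the numbers $\min(e_i,\lambda)$ have mean at least $\sigma+3\varepsilon/4$. Then (11) fails with probability at most $\exp(-k\varepsilon^2/(32\lambda^2))$ over $J$. Since $k\le n$, the three bounds prove the lemma. ∎

**Proof of Theorem 5.** a) Put $H=1/(8n\theta)$. Consider the intersections of at most $n$ members of the catalogue or their complements. There are at most $2^{n(Q+2)}$ of them. If $C$ is sufficiently large, then $H\ge n(Q+3)$. Also, by Lemma 3, the expected number of clauses of the system that are heavy for a fixed large set is at most $3n2^{-\gamma k}/\theta\le H/6$. So with probability at least $1-2^{-n}$, each large intersection has fewer than $H$ heavy clauses in the system. Assume this.

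Suppose there is a refutation of length $2^d$, where $d=\lceil(1-\sigma-\varepsilon)n\rceil$. Shorter ones can be padded to this length. Bisection of the time interval, testing $x\in S_\tau$ at each midpoint, defines a binary tree of depth $d$. Identify each vertex with the set of points reaching it, which is one of the intersections above. Every point of a leaf violates a clause in the corresponding list $L_\tau$. Each point of the cube is therefore of one of three kinds.

1) It lies in a leaf that is not large. There are at most $2^d2^{(\sigma+\varepsilon)n-3}\le2^n/4$ such points.

2) It violates a listed clause that is not heavy for its leaf. There are at most $Q\theta2^n\le2^n/4$ such points.

3) It lies in a large leaf and violates a clause of the system that is heavy for that leaf. No clause is heavy for the root, since $2^{-k}<\theta$. Hence its path contains a vertex $X$ for which this clause is not heavy, although it is heavy for a large child of $X$. A given $X$ accounts for at most $2H\theta|X|=|X|/(4n)$ points. Summing over the $d\le n$ levels gives at most $2^n/4$ points.

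The total is less than $2^n$, a contradiction.

b) Put $f=\lceil(\sigma-\varepsilon)n\rceil$. Call a clause *short* if at most $(\sigma-\varepsilon/2)k$ of its variables are among the last $f$. For large $n$, a random clause is short with probability at least $0.9$. So every point violates a short clause of the system, except with probability $2^ne^{-0.9n}$.

For fixed values of the first $n-f$ variables, the expected number of short clauses that they leave unsatisfied is at most $n2^{(\sigma-\varepsilon/2)k}\le Q/6$. Except with probability $2^{n-Q}$, this number is below $Q$ for all such values. Let $S_\tau$ consist of the points whose first $n-f$ coordinates, read as a binary number, give at least $\tau$. These sets form a catalogue of capacity $Q$ and a refutation of length $2^{n-f}$. ∎

Finally, consider the tree-like proofs of ⁽¹⁴⁾. Each line is a clause of the system, or belongs to a fixed family of at most $2^\ell$ Boolean functions and follows from two earlier lines. Each line is used at most once, and the last is a contradiction.

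**Corollary.** *For $0<\delta\le1$ there is $C$ such that, for $n^C\le\ell\le2^{n/2}$ and $k=\lfloor(1+\delta/2)\log\ell\rfloor$, the system $R(n,k)$ contains at most $\ell^{1+\delta}$ literals and, with probability tending to 1, is infeasible and requires tree-like proofs with at least $2^{\delta n/8}$ lines.*

**Proof.** Traverse a proof with at most $2^n$ lines, always treating the larger subtree first. At most $n+2$ lines are held at a time. This gives a refutation of no greater length over a catalogue of capacity $(n+2)(\ell+2n)$. Apply Theorem 5 with $\sigma=1-\delta/4$ and $\varepsilon=\delta/8$. For large $C$, the capacity is less than $\ell^{1+\delta/8}/2\le2^{\sigma k}$, and $nk2^k\le\ell^{1+\delta}$. ∎

For polynomial $\ell\ge n^C$, this raises the superpolynomial bound of ⁽¹⁴⁾, Theorem 1.3, to $2^{\Omega(n)}$, with the same relation between line size and formula size. That theorem uses different formulas and also covers smaller $\ell$, which the corollary does not.

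## CITED LITERATURE

1. R. E. Gomory, *Bull. Am. Math. Soc.*, 64, No. 5, 275 (1958).
2. Yu. Yu. Finkelshtein, *On an algorithm for solving integer linear programming problems with Boolean variables* (1965), SovietRxiv ru-196501.10514.
3. V. Chvátal, W. Cook, M. Hartmann, *Linear Algebra Appl.*, 114/115, 455 (1989).
4. D. Dadush, S. Tiwari, arXiv:2006.04124 (2020).
5. P. Pudlák, *J. Symb. Logic*, 62, No. 3, 981 (1997).
6. M. Gläser, M. E. Pfetsch, arXiv:2308.04320 (2023).
7. P. Pudlák, R. Impagliazzo, *Proc. SODA*, 128 (2000).
8. C. Beck, R. Impagliazzo, *Proc. STOC*, 487 (2013).
9. T. Huynh, J. Nordström, *Proc. STOC*, 233 (2012).
10. M. Göös, T. Pitassi, arXiv:1311.2355 (2013).
11. S. F. de Rezende, J. Nordström, M. Vinyals, *Proc. FOCS*, 295 (2016).
12. P. Beame, C. Beck, R. Impagliazzo, *SIAM J. Comput.*, 45, No. 4, 1612 (2016).
13. C. Berkholz, J. Nordström, arXiv:1612.07162 (2016).
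14. S. F. de Rezende, D. Engström, Y. Ghannane, K. Risse, arXiv:2604.28172 (2026).
15. S. R. Buss, J. Krajíček, *Proc. London Math. Soc.*, 69, 1 (1994).
16. R. Raz, P. McKenzie, *Combinatorica*, 19, No. 3, 403 (1999).
17. M. Göös, T. Pitassi, T. Watson, *Proc. FOCS*, 132 (2017).
18. A. Chattopadhyay, M. Koucký, B. Loff, S. Mukhopadhyay, *Proc. STOC*, 1013 (2018).
19. N. Nisan, D. Zuckerman, *J. Comput. Syst. Sci.*, 52, No. 1, 43 (1996).
20. S. Vadhan, *J. Cryptology*, 17, No. 1, 43 (2004).
21. T. M. Cover, *IEEE Trans. Electron. Comput.*, EC-14, 326 (1965).
22. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge, 2014.
23. W. Hoeffding, *J. Am. Stat. Assoc.*, 58, 13 (1963).
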